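# An Elementary Proof of Bootstrap Consistency for k-Spatial Medians

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of Jhun's theorem that the bootstrap reproduces the normal limit law of the k-medians cluster centers. The population is assumed to have a finite mean and unique optimal centers, at which its criterion has a positive definite second derivative. The bootstrap distribution then converges in probability, and one calculus inequality replaces empirical process theory in the proof. The convergence is almost sure if the criterion is also twice continuously differentiable near the optimum. An example shows that otherwise it need not be.

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a distribution $F$ on $R^d$, with empirical distribution $F_n$. For a vector of centers $m=(m_1,\dots,m_k)\in R^{kd}$, put
$$\phi(x,m)=\min_{1\le j\le k}\|x-m_j\|.$$
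The k-medians method groups the sample around a vector $m_n$ that minimizes $\int\phi(\cdot,m)\,dF_n$. Its asymptotic theory is delicate because $\phi(x,\cdot)$ is not smooth and, for $k>1$, not convex.

Pollard (1981) proved that $m_n$ converges to the population optimum $m_0$ when the latter is unique, and Pollard (1982a) obtained a central limit theorem for k-means. Jhun (1986, Theorem 2) gave the bootstrap limit theorem for k-medians, using empirical processes on Vapnik–Chervonenkis classes in triangular arrays. General theories of bootstrapped M-estimators, also based on empirical processes, are due to Arcones and Giné (1992), Cheng and Huang (2010) and Han (2021, Theorem 4.2). Convexity arguments such as those of Bose and Chatterjee (2003) are more elementary, but they apply only to $k=1$.

The shortest earlier route known to me for general $k$ adapts van der Vaart (1998, Theorem 5.23). After consistency, it needs an entropy bound and a maximal inequality proved by chaining, a peeling argument for the $n^{1/2}$ rate, and an equicontinuity argument for the local expansion. These must then be carried over to the bootstrap, for instance by the methods of Giné and Zinn (1990).

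In this paper all of those steps are replaced by one estimate. The remainder in the expansion of the criterion is bounded, on the whole parameter space, by a weighted integral of its gradient. At each point this gradient is a normalized sum of bounded terms, so the integral tends to zero by dominated convergence. The rate and the expansion follow together, for the sample and the bootstrap sample alike. The only limit theorems needed are the strong law and Lindeberg's theorem.

The calculus inequality is a weighted form of Morrey's (Evans, 2010, Section 5.6.2), and it is proved below. Controlling a random field by moments of order greater than its dimension is an old idea; see Ibragimov and Has'minskii (1981) and, for Sobolev inequalities applied to smooth criteria, Yoshida (2011). The final completion of the square follows Pollard (1982a, 1985). The consistency argument is in the spirit of Pollard (1982b), and null cluster boundaries are familiar from quantization theory (Graf and Luschgy, 2000). The contribution here is the use of the weighted inequality to reduce this nonsmooth problem to a moment calculation.

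## 2. Theory

Write $Gf=\int f\,dG$ and $W(m)=F\phi(\cdot,m)$. Two conditions will be used.

**(A)** $\int\|x\|\,dF<\infty$, and $W$ has a minimizer $m_0=(m_{01},\dots,m_{0k})$ that is unique up to relabeling.

**(B)** $W(m_0+h)=W(m_0)+\frac12h'\Gamma h+o(\|h\|^2)$ as $h\to0$, with $\Gamma$ symmetric and positive definite.

Let $F_n^*$ be the empirical distribution of $n$ independent draws from $F_n$. Let $P^*$ and $E^*$ denote probability and expectation given the data. Take $m_n$ and $m_n^*$ to be any measurable minimizers of $F_n\phi(\cdot,m)$ and $F_n^*\phi(\cdot,m)$, labeled so as to be nearest to $m_0$.

**Theorem 1:** Under (A), almost surely $m_n\to m_0$ and $P^*(\|m_n^*-m_0\|>\delta)\to0$ for every $\delta>0$.

Define $\eta(x,m)\in R^{kd}$ as follows. If $m_j$ is the center nearest to $x$ (the first one, in case of a tie), the $j$th block is $(m_j-x)/\|m_j-x\|$, with $0/0=0$. The other blocks are zero. Put
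$$\eta_0=\eta(\cdot,m_0),\qquad V=F\eta_0\eta_0'.$$

**Theorem 2:** Under (A) and (B), $n^{1/2}(m_n-m_0)$ converges weakly to $N(0,\Gamma^{-1}V\Gamma^{-1})$. The conditional law of $n^{1/2}(m_n^*-m_n)$ converges weakly to the same limit in probability; that is, its bounded Lipschitz distance from the limit tends to zero in probability.

This is Theorem 2 of Jhun (1986) with fewer assumptions. Condition (A) is the hypothesis under which $m_0$ is introduced there, and (B) follows from the definition of $\Gamma$ there as a positive definite second derivative of $W$ at $m_0$. That paper also assumes (i) uniqueness of $m_n$, (ii) a positive definite second derivative $\Gamma_n$ of the sample criterion at $m_n$, and (iii) a finite second moment. None of these is needed, and $F$ need not have a density.

Jhun does not say whether the conditional laws converge in probability or almost surely. The example in Section 3 shows that the almost sure reading is false under those hypotheses. It becomes true when the second derivative is continuous.

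**Theorem 3:** Suppose that (A) and (B) hold and that $W$ is twice continuously differentiable near $m_0$. Then the conditional convergence in Theorem 2 holds almost surely.

The proofs are in the Appendix. Theorem 3 and the example serve only to settle the mode of convergence, and they play no part in the proof of Theorem 2.

## 3. Applications and Examples

Theorem 2 is enough for confidence sets. Assume (A) and (B), let $|\cdot|$ be a norm on $R^{kd}$ invariant under relabeling, and let $0<\alpha<1$. Let $r_n$ be the conditional $(1-\alpha)$-quantile of $n^{1/2}|m_n^*-m_n|$. Step 1 of the Appendix shows that $V$ has trace one, so the norm of the limiting normal vector has a continuous, strictly increasing distribution function on $[0,\infty)$. Hence $r_n$ converges in probability to the corresponding quantile, and
$$P(n^{1/2}|m_n-m_0|\le r_n)\to1-\alpha .$$
In practice $m_n^*$ is labeled to be nearest to $m_n$. By Theorem 1 this agrees with our labeling with probability tending to one.

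**Example:** Take $d=k=2$. Let $F_0$ be uniform on the two annuli $1\le\|x-c_j\|\le2$, where $c_1=(-100,0)$ and $c_2=(100,0)$. On the first coordinate axis define
$$z_1=\exp(-e^4),\quad w_l=z_l\{\log\log(1/z_l)\}^{-1/2},\quad z_{l+1}=z_l-w_l,\quad I_l=[z_l-w_l^2,\,z_l].$$
Let $H$ spread mass $\kappa w_l$ uniformly over each of $I_l$ and $-I_l$, where $\kappa=1/(2z_1)$. Put $F=(1-\lambda)F_0+\lambda H$ with $\lambda>0$ sufficiently small.

Then (A), (B) and (iii) hold, $\Gamma$ is an ordinary second derivative, and almost surely (i) and (ii) hold for all large $n$. Yet, with probability one, the conditional laws of $n^{1/2}(m_n^*-m_n)$ do not converge to $N(0,\Gamma^{-1}V\Gamma^{-1})$. The relation $\Gamma_n\to\Gamma$, used in the original proof, also fails here. These claims are verified at the end of the Appendix.

## Appendix

Throughout, $C$ denotes a constant that does not depend on $n$ and may change from line to line.

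### Proof of Theorem 1

Put $\Delta(G)=\sup_m|(G-F)\phi(\cdot,m)|$. Any minimizer $m$ of $G\phi(\cdot,m)$ satisfies $W(m)\le W(m_0)+2\Delta(G)$.

Given $\delta>0$, choose a measurable map $T:R^d\to R^d$ with finite range such that $e(x)=\|x-Tx\|$ has $Fe<\delta$. Since $\phi(\cdot,m)-\phi(0,m)$ is 1-Lipschitz and vanishes at $0$,
$$\Delta(G)\le Ge+Fe+\sum_y\|y\|\,|(G-F)\{T=y\}|.$$
We have $E^*F_n^*e=F_ne$ and $E^*|(F_n^*-F_n)\{T=y\}|\le n^{-1/2}$. As $\delta$ is arbitrary, the strong law gives $\Delta(F_n)\to0$ and $E^*\Delta(F_n^*)\to0$ almost surely.

It remains to show that every minimizing sequence for $W$ approaches the set of relabelings of $m_0$. From any subsequence, extract a further one along which each center converges or escapes to infinity. Let $m$ consist of the limits, with an arbitrary point in place of each escaping center. By Fatou's lemma $m$ minimizes $W$. Uniqueness leaves no room for an arbitrary point, so no center escapes and $m$ is a relabeling of $m_0$. ∎

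For the same reason the centers of $m_0$ are distinct: a repeated center could be replaced by an arbitrary point.

### Proof of Theorem 2

Put $q=kd$ and fix an even integer $p\ge2q$. Let $(G_n,\hat m_n)$ stand for either $(F_n,m_n)$ or $(F_n^*,m_n^*)$, and in both cases put
$$B_n=n^{1/2}(G_n-F),\qquad Z_n=B_n\eta_0 .$$
Probabilities refer to the data and the resampling jointly.

**Step 1. Ties and centers carry no mass.** Let $D(x,h)$ be the one-sided derivative of $\phi(x,\cdot)$ at $m_0$ in the direction $h$. By (B) and dominated convergence, $FD(\cdot,h)=0$ for every $h$. Let $h^{(j)}$ be $h$ with all blocks but the $j$th set to zero, and consider
$$D(x,h)-\sum_jD(x,h^{(j)}).$$
This vanishes if $x$ has only one nearest center. Otherwise it equals $\min_ja_j-\sum_j\min(a_j,0)$, where $j$ runs over the nearest centers and $a_j=h_j'(m_{0j}-x)/\|m_{0j}-x\|$. It is thus nonnegative with integral zero, so for $F$-almost every $x$ it vanishes for all rational $h$. At a tie, however, some rational $h$ makes every $a_j$ positive, and then it does not vanish. Hence the ties are $F$-null.

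It follows that $0=F[D(\cdot,h)+D(\cdot,-h)]=2\sum_j\|h_j\|F\{m_{0j}\}$, so the centers are null too. At all remaining points, $D(x,h)=h'\eta_0(x)$ and $\eta(x,\cdot)$ is continuous at $m_0$. Therefore
$$F\eta_0=0,\qquad F\|\eta(\cdot,m_0+h)-\eta_0\|\to0\quad(h\to0).\tag{1}$$

**Step 2. Two inequalities.** First, for every measurable vector function $f$ with $\|f\|\le2$,
$$E\|B_nf\|^p\le C\,F\|f\|.\tag{2}$$
It suffices to treat real $f$. Put $\xi_i=f(X_i)-Ff$ and expand $E(\sum\xi_i)^p$. A product in which some index occurs exactly once has mean zero. There are at most $Cn^{p/2}$ other products, and each has mean at most $4^{p-1}E|\xi_1|\le4^pF|f|$. This proves (2) for $G_n=F_n$. The same calculation, given the data, yields $E^*|n^{1/2}(F_n^*-F_n)f|^p\le CF_n|f|$. Taking expectations and using the triangle inequality proves (2) for $G_n=F_n^*$.

Second, let $R$ be a Lipschitz function on $R^q$ with $R(0)=0$, and put $\psi(s)=\|\nabla R(s)\|/(1+\|s\|)$. Then
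$$|R(t)|\le C(1+\|t\|)^2\,\|\psi\|_{L^p(R^q)}\quad\text{for all }t,\tag{3}$$
where $C$ depends only on $p$ and $q$. Indeed, for almost every $y$ in the unit ball, integration along the segment from $t$ to $y$ gives
$$|R(t)-R(y)|\le2(1+\|t\|)^2\int_0^1\psi\big((1-u)t+uy\big)\,du .$$
Average over $y$. By Hölder's inequality and a change of variables, the average of the integrand is at most $Cu^{-q/p}\|\psi\|_{L^p}$, and $\int_0^1u^{-q/p}du\le2$. So $R(t)$ differs from the mean of $R$ over the ball by at most $C(1+\|t\|)^2\|\psi\|_{L^p}$. Comparison with the case $t=0$ gives (3).

**Step 3. The remainder.** Define $R_n$ by
$$nG_n\big[\phi(\cdot,m_0+n^{-1/2}t)-\phi(\cdot,m_0)\big]=n\big[W(m_0+n^{-1/2}t)-W(m_0)\big]+t'Z_n+R_n(t).\tag{4}$$
For each $x$, the function $\phi(x,\cdot)$ is 1-Lipschitz and has gradient $\eta(x,\cdot)$ outside a Lebesgue null set. Thus $R_n$ is Lipschitz, $R_n(0)=0$, and by Fubini's theorem and dominated convergence,
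$$\nabla R_n(s)=B_nf_{n,s}\ \text{ for almost every }s,\qquad f_{n,s}=\eta(\cdot,m_0+n^{-1/2}s)-\eta_0 .$$
By (3),
$$|R_n(t)|\le C\varepsilon_n(1+\|t\|)^2\ \text{ for all }t,\qquad\varepsilon_n^p=\int\frac{\|B_nf_{n,s}\|^p}{(1+\|s\|)^p}\,ds.\tag{5}$$
Since $p>q$, it follows from (2), (1) and dominated convergence that
$$E\varepsilon_n^p\le C\int\frac{F\|f_{n,s}\|}{(1+\|s\|)^p}\,ds\to0 .$$

**Step 4. Completing the square.** Put $t_n=n^{1/2}(\hat m_n-m_0)$ and $\tau_n=-\Gamma^{-1}Z_n$. Theorem 1 gives $t_n=o_P(n^{1/2})$, and (2) gives $\tau_n=O_P(1)$. By (B) and (5), at both $t=t_n$ and $t=\tau_n$ the quantity (4) equals
$$\tfrac12(t-\tau_n)'\Gamma(t-\tau_n)-\tfrac12\tau_n'\Gamma\tau_n+o_P(1)(1+\|t\|)^2 .$$
Its value at $t_n$ is no larger than its value at $\tau_n$. As $\Gamma$ is positive definite, $\|t_n-\tau_n\|\le o_P(1)(1+\|t_n\|+\|\tau_n\|)$. Using $\|t_n\|\le\|t_n-\tau_n\|+\|\tau_n\|$, we obtain
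$$\|t_n-\tau_n\|=o_P(1)(1+\|\tau_n\|).\tag{6}$$
Hence $t_n=-\Gamma^{-1}Z_n+o_P(1)$. For $G_n=F_n$, the central limit theorem now gives the first assertion. Subtracting this case from the case $G_n=F_n^*$ gives
$$n^{1/2}(m_n^*-m_n)=-\Gamma^{-1}n^{1/2}(F_n^*-F_n)\eta_0+\rho_n,\qquad\rho_n=o_P(1).$$
Given the data, $n^{1/2}(F_n^*-F_n)\eta_0$ is a normalized sum of independent, centered, uniformly bounded vectors. Their common covariance matrix tends to $V$ almost surely. By Lindeberg's theorem, the conditional law of the leading term tends to $N(0,\Gamma^{-1}V\Gamma^{-1})$ almost surely. Adding $\rho_n$ moves that law by at most $E^*\min(2,\|\rho_n\|)$ in bounded Lipschitz distance, and the expectation of this bound tends to zero. ∎

### Proof of Theorem 3

The plan is to put a rate into (1) and hence into (5). Only part (c) uses the additional smoothness.

**(a) A rate in (1).** Let $g(x)$ be the gap between the two smallest of the distances $\|x-m_{0j}\|$, with $g=\infty$ if $k=1$. Let $u>0$ be small.

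Fix two centers, a distance $L$ apart, and move each toward the other by $\delta L$, where $\delta=u^{2/3}$. Let $a,b$ be their distances from $x$ before the move, and $\tilde a,\tilde b$ the distances after it. Let $c$ be the distance to the nearest remaining center, or $\infty$ if there is none. By (B), the mixed difference
$$M=\min(\tilde a,\tilde b,c)-\min(\tilde a,b,c)-\min(a,\tilde b,c)+\min(a,b,c)$$
has $FM=O(\delta^2)$. The bisector has not moved, so $a\le b$ implies $\tilde a\le\tilde b$, and then $M\ge\min(a,c)-\min(a,\tilde b,c)\ge0$. By symmetry $M\ge0$ everywhere. Where $a\le\min(b,c)$, we have $M\ge a-\tilde b$ and
$$\tilde b^2=(1-\delta)b^2+\delta a^2-\delta(1-\delta)L^2\le b^2-\delta L^2/2 .$$
If also $b-a\le u$ and $b\le L^2u^{-1/3}/8$, then $b-\tilde b\ge2u$, so $M\ge u$. Markov's inequality for $M$ and for $b$, summed over ordered pairs of centers, gives $F\{g\le u\}=O(u^{1/3})$.

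Next let every block of $h$ have length $3u$. Where $g>6u$, the nearest center has the same label for $m_0$ and $m_0\pm h$. The triangle inequality therefore gives
$$\phi(\cdot,m_0+h)+\phi(\cdot,m_0-h)-2\phi(\cdot,m_0)\ge2u\,1\{\phi(\cdot,m_0)\le u\}-8u\,1\{g\le6u\}.$$
The left side has integral $O(u^2)$, so $F\{\phi(\cdot,m_0)\le u\}=O(u^{1/3})$.

Finally, take any small $h$ and put $u=\|h\|^{3/4}$. Where $g$ and $\phi(\cdot,m_0)$ both exceed $u$, we have $\|\eta(\cdot,m_0+h)-\eta_0\|\le2\|h\|/u$. Since $\eta$ is bounded,
$$F\|\eta(\cdot,m_0+h)-\eta_0\|\le C\|h\|^{1/4}\quad\text{for all }h.\tag{7}$$

**(b) A rate in (5).** In the proof of (2), the products with $r$ distinct indices contribute at most $C(nF|f|)^r$, and only $r\le p/2$ matters. The same count gives $E(F_n|f|)^{p/2}\le C(n^{-1}+F|f|)^{p/2}$. Thus, for both choices of $G_n$,
$$E\|B_nf\|^p\le C(n^{-1}+F\|f\|)^{p/2}.$$
Take $p=48q$. By (7),
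$$E\varepsilon_n^p\le Cn^{-p/16}\int(1+\|s\|)^{-7p/8}ds=O(n^{-3}),$$
so $\sum_n nE^*\varepsilon_n^p<\infty$ almost surely.

Now fix a data sequence outside a null set. Then $\varepsilon_n=o_{P^*}(n^{-1/p})$. Also $Z_n=O_{P^*}(\log n)$, by the law of the iterated logarithm and Chebyshev's inequality. The derivation of (6) used only that $\varepsilon_n$, $n^{-1/2}t_n$ and $n^{-1/2}\tau_n$ tend to zero, so (6) holds with $o_{P^*}$ in place of $o_P$. For $G_n=F_n$ this is an ordinary $o(1)$. Consequently $t_n=O_{P^*}(\log n)$, and (5) gives
$$\sup_{\|s\|\le1}|R_n(t_n+s)|=o_{P^*}(1).$$

**(c) Conclusion.** Put $y_n=n^{1/2}\nabla W(\hat m_n)+Z_n$, which is defined with $P^*$-probability tending to one. Compare (4) at $t_n+s$ and at its minimizer $t_n$. Taylor's formula gives
$$0\le s'y_n+C\|s\|^2+o_{P^*}(1)$$
uniformly in $\|s\|\le1$. Taking $s$ opposite to $y_n$, of fixed but arbitrarily small length, shows that $y_n=o_{P^*}(1)$. Subtract the two cases and use the continuity of $\nabla^2W$:
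$$(\Gamma+o_{P^*}(1))\,n^{1/2}(m_n^*-m_n)=-n^{1/2}(F_n^*-F_n)\eta_0+o_{P^*}(1).$$
Lindeberg's theorem applies as in Step 4. ∎

### Verification of the Example

**Conditions (A) and (B).** We have $z_l\downarrow0$, $H[0,z_l]=\kappa z_l$ and $\frac12\le z_{l+1}/z_l\to1$. So $H[0,u]\le2\kappa u$, and $H[0,u]\sim\kappa u$ as $u\downarrow0$.

An optimal pair for $F_0$ costs less than 2, so it has a center within 6 of each $c_j$. By symmetry and strict convexity it is $c=(c_1,c_2)$, up to relabeling. By the proof of Theorem 1, the minimizers of $W$ approach $c$ as $\lambda\to0$.

For $m$ near $c$, let $\beta(m)$ be the point where the bisector of the two centers meets the first axis. Let $S(m)$ be the cost under $F$ of assigning the left half-plane to $m_1$ and the right half-plane to $m_2$. Then, with an oriented integral,
$$W(m)=S(m)-\lambda\int_0^{\beta(m)}\big(\|x-m_2\|-\|x-m_1\|\big)\,dH(x).$$
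Near $c$, the function $S$ is smooth and strongly convex, uniformly for small $\lambda$. By symmetry its minimizer $m_0$ has both centers on the axis, and $\beta(m_0)=0$. The integral is at most $C\beta(m)^2$, so (A) holds for small $\lambda$.

Put $v=\nabla\beta(m_0)=(\frac12,0,\frac12,0)'$. Since $H$ has no atoms, $\nabla W$ is obtained by differentiating $S$ and the integrand. The integrand has gradient $2v$ at $x=0$, $m=m_0$. Hence $\nabla W$ is differentiable at $m_0$, with derivative
$$\Gamma=\nabla^2S(m_0)-2\lambda\kappa vv'.$$
This is positive definite for small $\lambda$. The annuli make $V$ positive definite as well. Fix such a $\lambda$, with $\|m_0-c\|<\frac14$.

**Optimal boundaries avoid concentrations of mass.** Let $G$ be a distribution on the support of $F$, and let $m$ be optimal for $G$ with $\|m-c\|\le\frac14$. If every point of an interval $I\subset[-z_1,z_1]$ is within $\delta$ of $\beta(m)$, then
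$$G(I)\le32\delta.\tag{8}$$
To see this, choose a part of $I$ of mass $\mu\ge G(I)/2$ that is assigned to one center, and reassign it to the other. The cost at $m$ rises by at most $2\mu\delta$. The old allocation's cost had gradient zero at $m$, so the new one has a gradient of norm at least $\mu$. Its Hessian has norm at most 2 within $\frac12$ of $c$. A step of length $\mu/4$ against the gradient therefore saves at least $\mu^2/8$. Optimality forces $\mu^2/8\le2\mu\delta$, which gives (8).

**Conditions (i) and (ii).** Almost surely, for large $n$ all sample minimizers are close to $m_0$, so no observation is a center. By (8) with $\delta=0$, none is on the bisector. Thus $\Gamma_n$ exists, and the strong law gives $\Gamma_n\to\nabla^2S(m_0)$. This limit is positive definite and differs from $\Gamma$.

The minimal sample cost is Lipschitz in the observations. By Rademacher's theorem it is almost surely differentiable in those that lie in the annuli. For any minimizer $m$, the cost at that fixed $m$ is a majorant touching it. So its gradient in an observation $X_i$ of the $j$th annulus is $n^{-1}(X_i-m_j)/\|X_i-m_j\|$. Two minimizers with different $j$th centers would therefore put all observations of that annulus on one line. This proves (i) for large $n$.

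**Failure of almost sure convergence.** By part (b) above, (6) holds almost surely for $G_n=F_n$. The law of the iterated logarithm then gives, almost surely,
$$\limsup_n\,(n/\log\log n)^{1/2}\beta(m_n)=\gamma,\qquad\gamma=(2v'\Gamma^{-1}V\Gamma^{-1}v)^{1/2}>0 .$$
Along a subsequence attaining this limit, choose $l=l(n)$ with $z_{l+1}<\beta(m_n)\le z_l$. Then $n^{1/2}w_l\to\gamma$.

At most $n^{2/3}$ of the intervals have $F(I_j)\ge n^{-2/3}$. For each of them, Chernoff's bound gives $P\{F_n(I_j)<F(I_j)/2\}\le\exp(-n^{1/3}/8)$. By the Borel–Cantelli lemma, almost surely $F_n(I_l)\ge F(I_l)/2$ eventually along the subsequence. By Chebyshev's inequality, $F_n^*(I_l)\ge\lambda\kappa w_l/4$ with $P^*$-probability tending to one. Theorem 1 and (8) now give
$$P^*\big\{|\beta(m_n^*)-z_l|\ge\lambda\kappa w_l/128-w_l^2\big\}\to1 .$$
Thus $n^{1/2}\{\beta(m_n^*)-\beta(m_n)\}$ avoids, with $P^*$-probability tending to one, an interval of fixed positive length whose center $n^{1/2}\{z_l-\beta(m_n)\}$ stays bounded. If $n^{1/2}(m_n^*-m_n)$ converged conditionally to $N(0,\Gamma^{-1}V\Gamma^{-1})$, this quantity would have the nondegenerate limit $N(0,\gamma^2/2)$, which is impossible. ∎
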